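# Optimization Flow Control with Averaged Prices: The Largest Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract—** The flow control algorithm of Low and Lapsley allows a source to respond to a weighted average of past link prices. We ask how large a stepsize the weights can support if the algorithm must converge on every network, for all utilities satisfying their assumptions. The weights are constant in time, common to all sources, and spread over $t_0+1$ prices. The stepsize is normalized so that the classical limit is 2. Without delay, the limit over nonnegative weights that do not increase with age is exactly $t_0+2$. With arbitrary real weights and loop delays at most $d$, where $3\le d\le t_0$, we determine the limit up to absolute constants. It has order $t_0/d^2$ if each source has a fixed round trip time, order $t_0/(d^2\log^2(2t_0/d))$ if fixed delays may also differ among the links of a path, and order $1/d$ if delays may vary in time.

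**Keywords—** Flow control, price averaging, gradient projection, feedback delay, global convergence

## I. Introduction

In the algorithm of Low and Lapsley [1], each link changes its price by a stepsize $\gamma$ times its excess demand. The price is therefore $\gamma$ times a backlog, and a large stepsize means short queues. Convergence, however, is guaranteed only when the stepsize is small.

The asynchronous model of [1] has a second set of parameters: the weights with which a source averages the prices it has received. The analysis there counts the difference between this average and the current price as an error, to be absorbed by reducing $\gamma$. Here we treat the weights as design variables and ask whether old prices can *increase* the permissible stepsize, and by how much.

### A. Summary

We measure the stepsize by the gain $\gamma\bar\alpha\bar L\bar S$, defined in Section II. The synchronous theorem of [1] covers gains below 2. Let sources average $t_0+1$ consecutive prices with common, constant weights, and let $d$ bound the loop delay. The supremum of the gains that are safe on every network is as follows, where $\asymp$ denotes equality up to absolute constant factors.

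| Delays | Weights | Supremum of safe gains |
|---|---|---|
| None | nonnegative, nonincreasing | exactly $t_0+2$ |
| Fixed, one round trip time per source ($t_0\ge d\ge1$) | real | $\asymp t_0/d^2$ |
| Fixed, otherwise arbitrary ($t_0\ge d\ge3$) | real | $\asymp t_0/(d^2\log^2(2t_0/d))$ |
| Time-varying ($t_0\ge0$, $d\ge2$) | real | $\asymp 1/d$ |

Under fixed bounded delays, then, any stepsize can be made safe by a long enough window. Under time-varying delays, no window improves the gain by more than a constant factor. The weights that achieve these bounds are explicit and depend only on $t_0$ and $d$.

Section II states the problem. Sections III and IV treat the undelayed and delayed algorithms, and Section V discusses consequences. The proofs are in three appendices.

### B. Related works

Convergence under bounded delays with a small stepsize is classical [1], [2]. Athuraliya, Lapsley and Low [3] use weighted averages of past prices to improve the transient under large delays. Paganini, Wang, Doyle and Low [4] add slow dynamics at the sources and obtain local stability for general utilities, given a bound on the round trip times. Passivity gives global stability without delay [5], and with delay when the gains are suitably reduced [6].

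Averaging iterates is a form of momentum [7], and momentum has been used to shorten queues [8]. The closest result to our Theorem 2 is that of Gürbüzbalaban, Rafi, Aybat and Bajwa [9]. They prove accelerated convergence of a momentum method for unconstrained minimization with one fixed delay. Read as an exponential average, their tuning already has an effective stepsize of order memory$/d^2$. Our bounds cover a finite window, projected prices and heterogeneous delays, and they have converses over all weights. To our knowledge the exact threshold, the squared logarithm and the collapse under time-varying delays are new.

Several tools are borrowed. Our convergence test uses Zames–Falb multipliers [10], applied to optimization in [11]. Disproving convergence by exhibiting cycles follows [12]. The use of conformal maps to bound gains comes from Tannenbaum's gain margin theory; see [13]. Dmitrishin et al. [14] use Fejér kernels to find the shortest average that *locally* stabilizes a scalar map, and Theorem 1(c) is an inequality of their type. The weights of Theorem 1(a) are a finite-window relative of the optimized gradient method [15].

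## II. The stepsize problem

### A. Network

We use the model of [1]. Link $l$ has capacity $c_l$ and carries a set $S(l)$ of sources. Source $s$ uses a set $L(s)$ of links and has utility $U_s$ on $I_s=[m_s,M_s]$, where $0\le m_s\le M_s<\infty$. The primal problem is to maximize $\sum_sU_s(x_s)$ over $x_s\in I_s$ subject to $Rx\le c$, where $R$ is the routing matrix. We always assume:

**C1:** Each $U_s$ is increasing, strictly concave and twice continuously differentiable on $I_s$, and $\sum_{s\in S(l)}m_s\le c_l$ for every $l$.

**C2:** $-U_s''\ge1/\bar\alpha>0$ on $I_s$ for every $s$.

Let $x^*$ be the optimal rate vector. The demand $\phi_s(q)$ is the maximizer of $U_s(x)-qx$ over $I_s$. It is nonincreasing and $\bar\alpha$-Lipschitz. Put $\bar L=\max_s|L(s)|$ and $\bar S=\max_l|S(l)|$, so that $\|R\|_2^2\le\bar L\bar S$.

We use the following facts from [1]. The dual objective $D$ is convex and bounded below on $p\ge0$, and its gradient $c-R\phi(R^Tp)$ is $\bar\alpha\bar L\bar S$-Lipschitz. Dual optimal prices $p^*$ exist. They satisfy $\phi(R^Tp^*)=x^*$ and complementary slackness.

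### B. Algorithm

Fix real weights $w_0,\dots,w_{t_0}$ with sum 1, and write $y_l(t)=\sum_jw_jp_l(t-j)$. Let the nonnegative integers $f_{ls}(t)$ and $b_{ls}(t)$ be the forward and backward delays.

**Algorithm A: Gradient Projection with Averaged Prices**

**Source $s$'s algorithm.** At each time $t\ge0$, transmit at rate
$$x_s(t)=\phi_s\Big(\sum_{l\in L(s)}y_l\big(t-b_{ls}(t)\big)\Big).\tag{1}$$

**Link $l$'s algorithm.** At each time $t\ge0$, set
$$p_l(t+1)=\Big[p_l(t)+\gamma\Big(\sum_{s\in S(l)}x_s\big(t-f_{ls}(t)\big)-c_l\Big)\Big]^+.\tag{2}$$

The initial history consists of arbitrary nonnegative prices and arbitrary rates in $I_s$. This is an instance of equations (14)–(22) of [1]. With $t_0=0$ and no delay, it is the iteration (9) of that paper.

We say that the algorithm *converges* if $x(t)\to x^*$, the prices are bounded, and all their accumulation points are dual optimal.

A number $k$ is *safe*, for given weights and a given class of delays, if the algorithm converges whenever
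$$0<\gamma\bar\alpha\bar L\bar S\le k,$$
on every network satisfying C1–C2, for all delays in the class and all initial histories.

### C. Notations

Put $n=t_0+2$. Weights are *monotone* if $w_0\ge\dots\ge w_{t_0}\ge0$. The symbol $z$ denotes both a complex variable and the delay operator $(zu)(t)=u(t-1)$. We write $W(z)=\sum_jw_jz^j$ and, on the unit circle, $\delta=|1-z|$. The open unit disc is $\mathbb D$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute positive constants.

## III. Synchronous algorithm

Our first result concerns the case in which all delays vanish.

**Theorem 1:** Suppose $f_{ls}=b_{ls}=0$ for all $l,s$.

(a) Every $k<t_0+2$ is safe for the monotone weights
$$w_j=\frac{2(n-1-j)}{n^2}+\frac1n\mathbf 1_{\{j=0\}},\qquad 0\le j\le t_0.\tag{3}$$

(b) For any monotone weights, $k=t_0+2$ is not safe. At this gain the rate can cycle on a single link with one source and a quadratic utility.

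(c) For any real weights, a safe $k$ satisfies $k\le2(t_0+1)$.

**Proof.** See Appendix I. ∎

**Remarks:**

1. Remembering one old price, with weights $(7/9,2/9)$, raises the limit from 2 to 3. The link algorithm is unchanged.
2. The shape of the weights matters. For the plain average of $N$ prices, a safe gain is at most $\pi^2/(2N)$, as shown at the end of Appendix I.

## IV. Algorithm with delays

Call $\tau_{ls}(t)=1+f_{ls}(t)+b_{ls}(t)$ the *loop delay*, and suppose that it never exceeds $d$. We consider three increasingly general classes.

- **Round trip delays.** The delays are constant, and $\tau_{ls}=\tau_s$ for all $l\in L(s)$. This models prices that are collected along the path and echoed by the receiver.
- **Fixed delays.** The delays are constant but otherwise arbitrary. This includes links that report directly to the sources.
- **Variable delays.** The delays may depend on time.

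Let $K_{\rm rt}$, $K_{\rm fix}$ and $K_{\rm var}$ be the suprema of the safe gains for these classes, taken over all real weights $w_0,\dots,w_{t_0}$ with sum 1.

**Theorem 2:** For $t_0\ge d\ge1$,
$$K_{\rm rt}\asymp \frac{t_0}{d^2}.$$

**Theorem 3:** For $t_0\ge d\ge3$,
$$K_{\rm fix}\asymp\frac{t_0}{d^2\log^2(2t_0/d)}.$$

In both theorems the lower bound is achieved by monotone weights.

**Proof.** See Appendix II. ∎

We now comment on the logarithm. Two groups of links can move their prices in opposite directions while the path prices hardly change. If a source hears the groups at different ages, this cancellation is spoiled. The weights must allow for this on every time scale between $d$ and $t_0$, and there are about $\log(t_0/d)$ such scales.

When delays vary, the same cancellation can be turned into positive feedback that no averaging removes.

**Theorem 4:** For $t_0\ge0$ and $d\ge2$,
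$$\frac{2}{4d-3}\le K_{\rm var}\le\frac{3}{\lfloor d/2\rfloor}.$$
The upper bound already holds for two links, four sources and periodic delays under which information is used in the order it was generated.

**Proof.** See Appendix III. ∎

The lower bound in Theorem 4 is the usual descent estimate [1], [2], included for completeness. The contribution is the upper bound, which does not depend on the window.

## V. Backlog and feedback

### A. Backlog

Under fixed delays, (2) says that $p_l/\gamma$ is the content of a fluid queue served at rate $c_l$. At gain $k$ its equilibrium value is $\bar\alpha\bar L\bar S\,p_l^*/k$. The optimal rates and the set of optimal prices do not depend on the weights. Theorems 1–3 therefore give the exchange rate between memory at the sources and equilibrium backlog at the links, with no loss of utility in equilibrium.

### B. Regularity of feedback

For a given $d\ge3$, both $K_{\rm rt}/K_{\rm fix}$ and $K_{\rm fix}/K_{\rm var}$ tend to infinity with $t_0$. With long windows, the guaranteed gain can thus be improved by holding early messages until the delays are constant and the loop delays along each path are equal.

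## VI. Conclusion

We have found the exact stepsize limit for monotone price averaging without delay, and its order for arbitrary weights under three classes of delay. Two questions remain. We do not know whether nonmonotone weights can exceed $t_0+2$; Theorem 1 leaves a factor smaller than two. Our upper bounds also do not cover weights that change with time or are tailored to a particular network.

## Appendix I: Proof of Theorem 1

We begin with three lemmas that are also used in the later appendices.

**Lemma 1:** If the weights are nonnegative and the delays are bounded, then the prices are bounded. If in addition $p(t+1)-p(t)\to0$, the algorithm converges.

**Proof.** The rates are bounded, so each price moves by at most some $\Delta$ per step. Let $t\ge t_0+2d$ and suppose
$$p_l(t)>\max_sU_s'(m_s)+(t_0+2d)\Delta .$$
Then every rate used by link $l$ at time $t$ equals its minimum $m_s$, and C1 gives $p_l(t+1)\le p_l(t)$. This proves boundedness.

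If the increments tend to zero, every accumulation point satisfies $p=[p-\gamma\nabla D(p)]^+$ and so is dual optimal. Also $x(t)-\phi(R^Tp(t))\to0$, whence $x(t)\to x^*$. ∎

A *multiplier* is a finite sum
$$Q(z)=\mu_0+\sum_{j\ne0}\mu_j(1-z^j),\qquad\text{all }\mu_j\ge0.$$
Equivalently, $Q$ is a real Laurent polynomial with $Q(1)\ge0$ whose nonconstant coefficients are nonpositive. On the unit circle, $\operatorname{Re}Q\ge0$.

**Lemma 2:** Let the weights be nonnegative and the delays constant. Let $Q_0$ and $Q_s$, one for each source, be multipliers, and put $\rho=\operatorname{Re}[(1-\bar z)Q_0]$. Suppose that on the unit circle $\rho\ge c_0\delta^2$ for some $c_0>0$, and that
$$k_0\,|Q_0-z^{\tau_{ls}}Q_sW|^2\le4\rho\operatorname{Re}Q_s\qquad\text{for all }s\text{ and }l\in L(s).\tag{4}$$
Then the algorithm converges whenever $k:=\gamma\bar\alpha\bar L\bar S<k_0$.

**Proof.** Fix a dual optimum $p^*$ and a horizon $T$. Put $u=p-p^*$ and $\xi=x-x^*$ on $[0,T]$, and extend both by zero. Inner products are sums over time. All signals are bounded by Lemma 1 and all filters are finite. The ends of $[0,T]$ therefore contribute only terms $O(1)$, bounded independently of $T$.

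*Sources.* Let $q^*=R^Tp^*$ and $v_s=\sum_{l\in L(s)}z^{b_{ls}}Wu_l$. Let $\Phi$ be a primitive of $v\mapsto x_s^*-\phi_s(q_s^*+v)$. Away from the ends, $\xi_s(t)=-\Phi'(v_s(t))$. The function $\Phi$ is convex, $\Phi'$ is $\bar\alpha$-Lipschitz, and $\Phi'(0)=0$. Hence [16, Theorem 2.1.5]
$$\Phi'(v)v\ge\frac{\Phi'(v)^2}{\bar\alpha},\qquad
\Phi'(v)(v-v')\ge\Phi(v)-\Phi(v')+\frac{(\Phi'(v)-\Phi'(v'))^2}{2\bar\alpha}.$$
Take $v=v_s(t)$ and $v'=v_s(t-j)$ and sum over $t$. The values of $\Phi$ telescope, and $\frac12\|(1-z^j)\xi_s\|^2=\langle\xi_s,(1-z^j)\xi_s\rangle$. Combining with the coefficients of $Q_s$ gives
$$\bar\alpha^{-1}\langle\xi_s,Q_s\xi_s\rangle\le-\langle\xi_s,Q_sv_s\rangle+O(1).\tag{5}$$

*Links.* Let $\sigma_l=c_l-(Rx^*)_l\ge0$. The projection in (2) implies that, away from the ends and for every $p'\ge0$,
$$\Big(\gamma^{-1}(1-z)u_l-\sum_{s\in S(l)}z^{1+f_{ls}}\xi_s+\sigma_l\Big)(t)\;\big(p_l(t)-p'\big)\le0.$$
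For $p'=p_l(t-j)$, the terms containing $\sigma_l$ telescope. For $p'=p_l^*$ they are nonnegative, because $\sigma_lp_l^*=0$. Combining with the coefficients of $Q_0$ gives
$$\gamma^{-1}\langle(1-z)u_l,Q_0u_l\rangle\le\sum_{s\in S(l)}\langle z^{1+f_{ls}}\xi_s,Q_0u_l\rangle+O(1).\tag{6}$$

Define $X_s,Y_l\ge0$ by $X_s^2=\langle\xi_s,Q_s\xi_s\rangle$ and $Y_l^2=\langle(1-z)u_l,Q_0u_l\rangle$. By Parseval's identity, these are the means over the circle of $\operatorname{Re}Q_s\,|\hat\xi_s|^2$ and $\rho\,|\hat u_l|^2$. Adding (5) and (6) over all sources and links,
$$\frac{\|X\|^2}{\bar\alpha}+\frac{\|Y\|^2}{\gamma}\le\sum_{l,s}R_{ls}\big\langle z^{1+f_{ls}}\xi_s,\,(Q_0-z^{\tau_{ls}}Q_sW)u_l\big\rangle+O(1).$$
By (4) and the Cauchy–Schwarz inequality, the sum is at most
$$\frac{2}{\sqrt{k_0}}\,Y^TRX\le\sqrt{\frac{k}{k_0}}\Big(\frac{\|X\|^2}{\bar\alpha}+\frac{\|Y\|^2}{\gamma}\Big).$$
Thus $\|Y\|=O(1)$. Since $\rho\ge c_0\delta^2$, the price increments are square summable, and Lemma 1 applies. ∎

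The next lemma converts linear instability into a failure to converge.

**Lemma 3:** Let $W,A,B$ be real polynomials with $W(1)=1$. Let $\chi\in\{0,1\}$ and $A(1)B(1)+\chi>0$. Assume that $WAB$ is nonconstant, and that $AB$ is nonconstant if $\chi=1$. Suppose $\beta>0$ and $1-z+\beta zWAB$ has a zero in $\mathbb D$.

Then there exist $\epsilon\in(0,\beta)$, an odd $C^1$ function $\psi$ with $\epsilon\le\psi'\le\beta$, and a bounded solution of
$$u(t+1)=u(t)-[A\,\psi(BWu)](t)-\chi\epsilon\,[Wu](t)\tag{7}$$
for which $BWu$ and $\chi Wu$ do not both tend to zero.

**Proof.** For small $\epsilon$, Rouché's theorem shows that $1-z+\epsilon zW(AB+\chi)$ has exactly one zero in $|z|<2$. By a sign change, this zero lies in $(1,2)$. For small $\epsilon$, the polynomial $1-z+zW(\beta AB+\chi\epsilon)$ also still has a zero in $\mathbb D$.

Fix such an $\epsilon$. Choose $\psi$ with slope $\beta$ near zero and slope $\epsilon$ outside $[-1,1]$. Then (7) is an exponentially stable linear recursion with a bounded input, so all its solutions are bounded.

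Take as state the last $1+\deg(WAB)$ values of $u$. By the degree assumptions, the oldest value occurs exactly once on the right of (7), inside $\psi$. Since $\psi'>0$, the state map has a nonsingular Jacobian, and preimages of null sets are null.

Near zero the state map is linear and has an eigenvalue of modulus greater than 1. An orbit tending to zero must therefore enter a fixed proper subspace. Hence almost every initial state gives $u\not\to0$.

Finally, if $BWu$ and $\chi Wu$ both tended to zero, so would the increments of $u$. Then $B(1)u$ and $\chi u$ would tend to zero, forcing $u\to0$. ∎

To realize (7) in a network, we give sources the demand $\phi(q)=x^\circ-\psi(q-q^\circ)$ on a bounded interval containing the path prices that occur. All links have a common base price $p^\circ$, the number $q^\circ$ is the corresponding path price, and $c_l=|S(l)|x^\circ$.

For large $p^\circ$ and $x^\circ$, prices and rates stay positive. The utility defined by $U'=\phi^{-1}$ then satisfies C1–C2 with $\bar\alpha=\beta$, and all optimal rates equal $x^\circ$. We call such a source a *$\psi$-source*.

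For a safe $k$, define
$$G(z)=\frac{kzW(z)}{1-z}.$$
Apply Lemma 3 to one link and one $\psi$-source, with $\gamma=1$, $A=1$, $B=z^{d-1}$, $\chi=0$ and $0<\beta\le k$. It shows that, if $k$ is safe at loop delay $d$, then
$$z^{d-1}G(z)\notin(-\infty,-1]\qquad(z\in\mathbb D).\tag{8}$$
In the excluded case $d=1$, $W=1$, statement (8) says $k\le2$. This follows from part (b) below, whose proof does not use (8).

**Proof of Theorem 1.**

(a) Let $P=1+2\sum_{j=1}^{n-1}(1-j/n)z^j$. On the circle, $\operatorname{Re}P=|1+z+\dots+z^{n-1}|^2/n$ is the Fejér kernel. The weights (3) satisfy $nzW=P-1+z$. Take
$$Q_s=1-z,\qquad Q_0=(1-z)\Big(zW+\frac{2-z-z^{-1}}n\Big).$$
Expanding gives $nQ_0=(1-z^{-1})+\frac2n\sum_{j=1}^n(1-z^j)$, so $Q_0$ is a multiplier. Moreover
$$\rho=\frac{\delta^2}{n}\Big(\operatorname{Re}P+\frac{\delta^2}2\Big),\qquad \operatorname{Re}Q_s=\frac{\delta^2}2,\qquad |Q_0-zQ_sW|=\frac{\delta^3}n.$$
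The bracket in $\rho$ is positive on the whole circle, and (4) holds with $k_0=n$. Lemma 2 proves (a).

(b) Take $\gamma=n$ and one source with $I=[0,1]$ and $U(x)=\lambda x-x^2/2$. Then $\bar\alpha=1$. The demand is 0 for $q\ge\lambda$ and 1 for $q\le\lambda-1$.

We construct a cycle of period $T\ge n$ whose rate is 0 at times $0,\dots,a-1$ and 1 at times $a,\dots,T-1$. With $c=1-a/T$ the resulting price is periodic, and we may add any large constant to it.

Put $h_j=nw_{j-1}$, with $h_j=0$ for $j\ge n$, and put $r=n/T$. Let $\kappa$ be the $T$-periodic sequence with
$$\kappa(t)=h_1+\dots+h_t-rt\qquad(0\le t\le T).$$
It is concave on this range. Comparing increments shows that $y(t)=\text{const}-Y(t)$, where $Y(t)=\sum_{i=0}^{a-1}\kappa(t-i)$. Thus $\lambda=\min_{0\le t<a}y(t)$ produces the cycle, provided
$$Y(t')-Y(t)\ge1\qquad(0\le t<a\le t'<T).\tag{9}$$

If $h_1\ge2$, take $a=1$ and $T=n$. Then $\kappa(0)=0$, $\kappa(1)\ge1$ and $\kappa(n-1)=1$. Concavity gives (9).

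If $h_1<2$, then $n\ge3$ and $h_2>1$, because $h_1,\dots,h_{n-1}$ are nonincreasing with sum $n$. For the same reason $g:=h_1+h_2-2\ge2/(n-1)$, so $h_1+1<2+g\le ng$. Take
$$a=2,\qquad T=\lfloor4n/(h_1+1)\rfloor\ge n+1.$$
Then
$$h_1+1\le4r<(h_1+1)(1+1/T)\le h_1+1+g=2h_1+h_2-1.\tag{10}$$
We have $Y(0)=r$, $Y(1)=h_1-r$, $Y(2)=2h_1+h_2-3r$ and $Y(T-1)=3r$. By concavity it suffices to check (9) at $t'=2$ and $t'=T-1$. The four differences are
$$2h_1+h_2-4r,\qquad h_1+h_2-2r,\qquad 2r,\qquad 4r-h_1.$$
Each is at least 1, by (10) and $h_1\ge h_2>1$.

(c) Now put $h_j=kw_{j-1}$, and define a polynomial $V$ of degree at most $t_0+1$ by
$$V(\cos\theta)=2\sin\theta\,\operatorname{Im}G(e^{i\theta})=\sum_jh_j\big(\cos j\theta+\cos(j-1)\theta\big).$$
Then $V(1)=2k$ and $V(-1)=0$. List the sign changes of $V$ in $(-1,1)$ as $a_1>a_2>\cdots$, and append $-1$ if their number is even. Write $a_r=\cos\theta_r$.

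Each $e^{i\theta_r}$ is a limit of points of $\mathbb D$ at which $G$ is real. So (8) gives $G(e^{i\theta_r})\ge-1$. The classical identity
$$\frac1\pi\int_0^\pi\frac{\cos j\theta-\cos j\theta_r}{\cos\theta-\cos\theta_r}\,d\theta=\frac{\sin j\theta_r}{\sin\theta_r},$$
extended by continuity to $\theta_r=\pi$, shows that $V(\cos\theta)/(\cos\theta-a_r)$ has mean $-2G(e^{i\theta_r})\le2$.

By interlacing,
$$\Pi(x):=\frac{\prod_{r\text{ even}}(x-a_r)}{\prod_{r\text{ odd}}(x-a_r)}=\sum_{r\text{ odd}}\frac{\lambda_r}{x-a_r},\qquad\lambda_r>0,\quad\sum\lambda_r=1.$$
Hence $(V\Pi)(\cos\theta)$ is a nonnegative trigonometric polynomial of degree at most $t_0$. Its mean is at most 2, and its value at $\theta=0$ is at least $k$. By Fejér's inequality, such a polynomial is at most $t_0+1$ times its mean. This proves (c). ∎

For the plain average of $N\ge2$ prices, $G=-k(1-z^N)/(N\delta^2)$ on the circle. Its imaginary part changes sign at $\theta=\pi/N$. The inequality $G\ge-1$ there gives $k\le2N\sin^2(\pi/2N)\le\pi^2/(2N)$.

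## Appendix II: Proofs of Theorems 2 and 3

The weights are built from the following polynomials. For $m\ge2$, let
$$E_m=\sum_{j=1}^{m-1}\frac{2(m-j)}{m(m-1)}z^j,\qquad F_m=\frac{1-E_m}{1-z}=\sum_{j=0}^{m-2}\frac{(m-j)(m-j-1)}{m(m-1)}z^j.$$
Then $E_m(1)=1$ and $F_m(1)=(m+1)/3$.

**Lemma 4:** For $z=e^{i\theta}$:

(a) $|F_m|\le\min(m,2/\delta)$ and $|(1-z)E_m|\le\min(\delta,4/m)$.

(b) $\sin\theta\,\operatorname{Im}E_m\ge0$.

(c) $\operatorname{Re}F_m\ge\frac12$ and $\operatorname{Re}F_m\gtrsim\min\big(m,1/(m\delta^2)\big)$.

(d) $1-\operatorname{Re}E_m\le m\delta^2\operatorname{Re}F_m$.

**Proof.** The coefficients of $z,z^2,\dots$ in $E_m$ are nonnegative, sum to 1, and decrease from $2/m$. This gives (a). Part (b) follows from $|\sin m\theta|\le m|\sin\theta|$ and
$$\sum_{j=1}^{m-1}(m-j)\sin j\theta=\frac{m\sin\theta-\sin m\theta}{\delta^2}.$$

Next, $F_m=\frac2{m(m-1)}\sum_{r=1}^{m-1}\sum_{j=0}^r(r-j)z^j$. The Fejér kernel identity therefore gives
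$$\operatorname{Re}F_m=\frac12+\frac{\Sigma}{m(m-1)\delta^2},\qquad\Sigma=\sum_{r=1}^{m-1}|1-z^r|^2.$$
If $m\delta\ge4$, then $\Sigma\ge2m-4/\delta\ge m$. If $m\delta<4$, we may take $|\theta|<2\pi/m$. Then $|1-z^r|\ge2r\delta/\pi$ for $r\le m/2$, and $\Sigma\gtrsim m^3\delta^2$. This proves (c). Finally $1-\operatorname{Re}E_m\le\Sigma/m$, which proves (d). ∎

The window enters the upper bounds only through the next lemma.

**Lemma 5:** $\displaystyle k\le\frac{e^2}{n}\max_{|z|=e^{-1/n}}|G(z)|$.

**Proof.** All Taylor coefficients of $G$ of index at least $n$ equal $k$. Let $r=e^{-1/n}$. Average $G(re^{i\theta})e^{-2in\theta}$ against the Fejér kernel $\operatorname{Re}P$, which is nonnegative and has mean 1. The result is
$$k\sum_{|j|<n}(1-|j|/n)\,r^{2n+j}\ge knr^{2n},$$
because $r^j+r^{-j}\ge2$. ∎

We also use the fact that the Koebe function $\omega/(1-\omega)^2$ maps $\mathbb D$ conformally onto $\mathbb C\setminus(-\infty,-1/4]$.

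**Proof of Theorem 2.**

*Upper bound.* By (8), $z^{d-1}G=4\omega/(1-\omega)^2$ for an analytic $\omega:\mathbb D\to\mathbb D$ that vanishes to order at least $d$ at zero. Schwarz's lemma gives $|\omega(z)|\le|z|^d$. On $|z|=e^{-1/n}$, therefore,
$$|G|\le\frac{e}{\sinh^2(d/2n)}\le\frac{4en^2}{d^2}.$$
Lemma 5 yields $k\le4e^3n/d^2$.

*Lower bound.* Write $E=E_n$, $F=F_n$, $\epsilon=1/(2n)$ and $Z=F(1)+3d$. Take the monotone weights and the multipliers
$$\begin{aligned}W&=(F+3d)/Z,\\ Q_s&=\epsilon+(1-z)+(2d-\tau_s)(2-z-z^{-1}),\\ ZQ_0&=(1-z)(F+d)+\epsilon(F+3d).\end{aligned}$$
Here $Q_0$ is a multiplier because $(1-z)F=1-E$ and each nonconstant coefficient of $\epsilon F$ is at most the corresponding coefficient of $E$.

Since $1-\bar z=\delta^2-(1-z)$, Lemma 4(d) gives $\operatorname{Re}[(1-\bar z)F]\ge-n\delta^2\operatorname{Re}F$. Hence
$$Z\rho\ge\delta^2\big(\tfrac12\operatorname{Re}F+d\big),\qquad\operatorname{Re}Q_s\ge\epsilon+d\delta^2.$$
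With Lemma 4(c), this implies
$$Z\rho\operatorname{Re}Q_s\gtrsim\min(\delta,1/n)^2+d^2\delta^4.\tag{11}$$

For $\tau=\tau_s$, direct expansion gives
$$z^\tau Q_s=\epsilon z^\tau+(1-z)\big(1-2d(1-z)+H\big),$$
where
$$H=(1-z)\Big(\sum_{j=0}^{\tau-1}(1-z^j)+(2d-\tau)(1-z^{\tau-1})\Big).$$
Note that $|H|\le\min(2d^2\delta^2,4d\delta)$. It follows that
$$Z(z^\tau Q_sW-Q_0)=\epsilon(z^\tau-1)(F+3d)+2d(1-z)E-6d^2(1-z)^2+(1-z)(F+3d)H.$$

We bound the four terms using Lemma 4(a). The first is at most $d\min(\delta,1/n)+3d^2\delta/(2n)$ in modulus. The second is at most $4d\min(\delta,1/n)$. The last two together are at most $22d^2\delta^2$. Since $d\le n$, we also have $d^2\delta/n\le d\min(\delta,1/n)+d^2\delta^2$. Thus
$$Z\,|z^\tau Q_sW-Q_0|\lesssim d\big(\min(\delta,1/n)+d\delta^2\big).$$
Comparison with (11) proves (4) with $k_0\gtrsim Z/d^2\gtrsim n/d^2$. ∎

**Proof of Theorem 3.**

*Lower bound.* Let $J$ be the least integer with $2^{J-1}d\ge n$, so that $J\asymp\log(2t_0/d)$. Put $n_j=\min(2^jd,n)$ and
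$$F=\frac12F_n+\frac1{2J}\sum_{j=0}^{J-1}F_{n_j}.$$
Let $E=1-(1-z)F$, which is the same convex combination of the $E_m$. Let $Z=F(1)\ge n/6$, and take
$$W=F/Z,\qquad Q_s=(1-z)(4+E),\qquad Q_0=Q_sW=(4-3E-E^2)/Z.$$
The weights are monotone. The coefficients of $4+E$ are nonnegative and nonincreasing, so $Q_s$ is a multiplier. The last expression shows that $Q_0$ is one too.

On the circle write $E=a+ib$. Then $|a|\le1$ and, by Lemma 4(b), $b\sin\theta\ge0$. We compute
$$\begin{aligned}\delta^2\operatorname{Re}F&=\tfrac12\delta^2(1-a)+b\sin\theta,\\
\operatorname{Re}Q_s&=\tfrac12\delta^2(4+a)+b\sin\theta,\\
Z\rho&=\tfrac12\delta^2\big((1-a)(4+a)+b^2\big)+(3+2a)\,b\sin\theta.\end{aligned}$$
Both $\operatorname{Re}Q_s$ and $Z\rho$ are therefore at least $\delta^2\operatorname{Re}F\ge\delta^2/2$.

Apply Lemma 4(c) to one term of $F$. Use $m=n$ if $\delta\le1/n$, some $m=n_j\in[1/\delta,2/\delta]$ if $1/n\le\delta\le1/d$, and $m=d$ if $\delta\ge1/d$. Since $|F|\le\min(n,2/\delta)$, each case gives
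$$\min(d\delta,2)\,|F|\lesssim Jd\,\delta\operatorname{Re}F.$$
For every $1\le\tau\le d$ we obtain
$$Z\,|Q_0-z^\tau Q_sW|\le5\delta\,|F|\min(d\delta,2)\lesssim Jd\,\delta^2\operatorname{Re}F.$$
So (4) holds with $k_0\gtrsim n/(Jd)^2$.

*Upper bound.* Let $k$ be safe, and put $\nu=\lfloor(d-1)/2\rfloor\ge d/4$. We first show that
$$1+G(z)(\sigma+\varepsilon z^\nu)^2\ne0\qquad(z\in\mathbb D;\ \sigma,\varepsilon\in\mathbb R;\ |\sigma|+|\varepsilon|\le1).\tag{12}$$

Fix an odd $m$, an integer $1\le j<m$ and a sign $\varsigma$. For $0\le r<m$, put $(\eta_r,\nu_r)=(\varsigma,\nu)$ if $r<j$, and $(\eta_r,\nu_r)=(1,0)$ otherwise.

Index both the links and the $\psi$-sources by $\mathbb Z_m\times\{\pm1\}$. Source $(a,\eta)$ uses the $m$ links $(a+r,\eta\eta_r)$, with forward and backward delays both equal to $\nu_r$. Then $\bar L=\bar S=m$, and all loop delays are at most $d$.

With $\gamma=1$, prices of the form $p_{(a,\eta)}=p^\circ+\eta u$ evolve according to (7), with $\chi=0$ and
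$$A=B=m-j+\varsigma jz^\nu.$$
Here $A(1)\ne0$ because $m$ is odd. By Lemma 3, $1-z+\beta zWA^2$ has no zero in $\mathbb D$ when $0<\beta m^2\le k$. This is (12) for a dense set of pairs $(\sigma,\varepsilon)$. Hurwitz's theorem gives the remaining pairs, since the functions in (12) equal 1 at zero.

Taking $\varepsilon=0$ shows that $G$ omits $(-\infty,-1]$. We can therefore write $G=64\omega/(1-\omega)^2$ with $\omega:\mathbb D\to\mathbb D$ analytic. The function $v=-\frac12\log|\omega|$ is positive and superharmonic. We claim that
$$v(z)\ge|\operatorname{Im}z^\nu|\qquad(z\in\mathbb D).\tag{13}$$

We may assume $v(z)\le1$ and $\operatorname{Im}z^\nu\ne0$. Write $\omega=e^{-2(v+i\varphi)}$ and $\zeta=\frac i4\sinh(v+i\varphi)$. Then
$$G=-1/\zeta^2,\qquad|\zeta|\le\tfrac14\cosh v,\qquad|\operatorname{Im}\zeta|\le\tfrac14\sinh v.$$
There are real $\sigma,\varepsilon$ with $\zeta=\sigma+\varepsilon z^\nu$. By (12),
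$$1<|\sigma|+|\varepsilon|\le|\zeta|+2|\varepsilon|\le\frac{\cosh v}4+\frac{\sinh v}{2|\operatorname{Im}z^\nu|}.$$
For $v\le1$ we have $4-\cosh v\ge2.4$ and $2\sinh v\le2.4v$. This proves (13).

Let $\Upsilon$ be the harmonic extension of $|\sin\theta|$ to $\mathbb D$:
$$\Upsilon(z)=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\operatorname{Re}z^{2j}}{4j^2-1}\ \ge\ \Upsilon(|z|).$$
Apply the minimum principle to (13) on discs whose radii tend to 1. This gives $v(z)\ge\Upsilon(z^\nu)$. The Poisson integral yields, for $0<x\le1$,
$$\Upsilon(e^{-x})=\frac1\pi\int_0^\pi\frac{\sinh x\,\sin\theta}{\cosh x-\cos\theta}\,d\theta=\frac2\pi\sinh x\,\log\coth\frac x2\ge\frac{2x}\pi\log\frac2x.$$
Finally, $|G|\le16/\sinh^2v\le16/v^2$. Taking $x=\nu/n$ and using Lemma 5,
$$k\le\frac{4\pi^2e^2\,n}{\nu^2\log^2(2n/\nu)}\lesssim\frac{t_0}{d^2\log^2(2t_0/d)}.\qquad∎$$

## Appendix III: Proof of Theorem 4

*Lower bound.* Take $W=1$. Put $\Lambda=\bar\alpha\bar L\bar S$ and $\pi(t)=p(t+1)-p(t)$. The rates used in (2) are computed from prices at most $2d-2$ steps old. For $t\ge2d$, the error in the links' estimate of $\nabla D(p(t))$ is thus bounded componentwise by $\bar\alpha RR^T\sum_{j=1}^{2d-2}|\pi(t-j)|$.

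The projection inequality and the Lipschitz bound on $\nabla D$ give
$$D(p(t+1))-D(p(t))\le-\Big(\frac1\gamma-\frac\Lambda2\Big)\|\pi(t)\|^2+\Lambda\sum_{j=1}^{2d-2}\|\pi(t)\|\,\|\pi(t-j)\|.$$
Use $2ab\le a^2+b^2$ and sum over $t$. Since $D$ is bounded below, $\sum_t\|\pi(t)\|^2<\infty$ whenever $\gamma\Lambda(2d-3/2)<1$. Lemma 1 applies.

*Upper bound.* Let $\nu=\lfloor d/2\rfloor$ and $\gamma=1/\nu$. Take two links, labelled $\eta=\pm1$. Two long $\psi$-sources, labelled $\sigma=\pm1$, use both links. Each link also carries a short source, constructed in the same way with $\psi(v)$ replaced by $\epsilon v$. Thus $\bar L=2$ and $\bar S=3$.

Call $j\nu\le t<(j+1)\nu$ epoch $j$. In this epoch, say that long source $\sigma$ *faces* link $\sigma(-1)^j$. Choose the delays so that, throughout epoch $j$:

- the source facing $\eta$ responds to $y_\eta((j-1)\nu)+y_{-\eta}(j\nu)$;
- the short source on $\eta$ responds to $y_\eta(j\nu)$;
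- link $\eta$ uses the current rates of these two sources, and the rate of the other long source at time $j\nu-1$.

These delays are periodic, and all loop delays are at most $2\nu\le d$. The times $t-f_{ls}(t)$ and $t-b_{ls}(t)$ are nondecreasing, so information is used in order.

Consider prices that are linear within each epoch and satisfy $p_\eta(j\nu)=p^\circ+\eta u(j)$. Let $z$ now denote a delay of one epoch. By linear interpolation,
$$y_\eta(j\nu)=p^\circ+\eta(\tilde Wu)(j),$$
where $\tilde W$ is a polynomial with $\tilde W(1)=1$ that depends only on $W$ and $\nu$.

The other long source faced $\eta$ in epoch $j-1$. The algorithm therefore preserves this form of the prices and reduces to
$$u(j+1)=u(j)-\big[(1+z)\,\psi\big((z-1)\tilde Wu\big)\big](j)-\epsilon[\tilde Wu](j).$$
This is (7) with $A=1+z$, $B=z-1$ and $\chi=1$. The polynomial in Lemma 3 is
$$(1-z)\big(1-\beta z(1+z)\tilde W(z)\big).$$
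Its second factor equals 1 at $z=0$ and $1-2\beta$ at $z=1$. For every $\beta>1/2$ it thus has a zero in $(0,1)$, whatever the weights.

Lemma 3 now supplies utilities and an initial history for which the rates do not converge to the optimum. The gain is $6\beta/\nu$. Letting $\beta$ decrease to $1/2$ gives $K_{\rm var}\le3/\nu$. ∎
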